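# A sharp noise law for conjugate gradient methods in total variation image restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient methods are often tested by removing salt-and-pepper noise with a smoothed anisotropic total variation functional. We determine how the cost of this task grows as the fraction $q$ of clean pixels tends to zero. We assume independent noise and exact detection, fix a mean distance to the minimizers below half of the gray range, and take the worst case over all sufficiently large images. For small $q$ and a smoothing parameter $0\le\alpha\le q^8$, the number of iterations needed in the plane is $\exp(\Theta(\min\{q^{-2/3},\log(1/\alpha)\}))$. Hybrid three-term conjugate gradient methods with weak Wolfe steps, applied to a slightly regularized functional, attain the upper bound. The lower bound holds for every local method, whatever its step-lengths and conjugate parameters. In dimension three and higher, with $\alpha=0$ and small $q$, no bound independent of the image size exists. If the $\ell_1$ data term is kept with weight $1/\beta$, where $\beta$ is a large integer, the planar nonsmooth problem needs at most $\exp(O(\beta^{4/3}))$ iterations for all $q\le\beta^{-2}$.

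**Keywords** Hybrid three-term conjugate gradient method · Iteration complexity · Error bound · Image restoration · Random field Ising model

**Mathematics Subject Classification (2010)** 65K10 · 68U10 · 90C60 · 82B44

## 1 Introduction

The two-phase scheme of Chan, Ho and Nikolova [1] first detects the set $\mathcal N$ of pixels hit by impulse noise. It then keeps the other pixels fixed and minimizes

$$F_\alpha(u)=\sum_{\{v,w\}}\varphi_\alpha\big(u(v)-u(w)\big)+\lambda\sum_{v\in\mathcal N}|u(v)-y(v)|,\qquad \varphi_\alpha(t)=\sqrt{t^2+\alpha}. \tag{1}$$

Here $y$ is the observed image, gray levels are scaled to $[0,1]$, and the first sum runs over pairs of neighboring pixels. For $\alpha=0$ that sum is the anisotropic total variation (TV).

Cai, Chan and Morini [2] set $\lambda=0$ so that a conjugate gradient method (CGM) could be applied, and their problem has become a standard test. Jiang, Liao, Yin and Jian [3] used it for a family of hybrid three-term CGMs built on the Dai–Yuan parameter [4]. They report 12–16 iterations at 30% noise and 28–35 iterations at 90% noise. Their results raise three questions. How does the cost grow as the noise ratio tends to one? Does it stay independent of the image size in the TV limit $\alpha\to0$? Does dropping the data term make the problem easier?

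Complexity results for restarted CGMs [5, 6] bound the work needed to make the gradient small. Near the TV limit, this says little about the distance to a minimizer. Recovery results such as [7] concern the exact minimizer and not its cost. The case $\alpha=0$ reduces to minimum cuts [8], which in the plane can be found in near-linear time [9], but such algorithms are not of gradient type.

We answer these questions through the random field Ising model (RFIM), to which the level sets of (1) lead. In the planar RFIM the influence of the boundary vanishes at large distances [10], and for identically distributed Gaussian fields it decays exponentially [11, 12]. For centered Gaussian fields of small variance $\nu$, Ding and Wirth [13] and Ding and Zhuang [14] showed that the correlation length is $\exp(\Theta(\nu^{-2/3}))$. In dimension three, weak fields leave long-range order [14, 15]. These are the closest earlier results. They do not cover restoration, where the fields are discrete and their laws are set pixel by pixel by an arbitrary image.

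Let $q$ be the fraction of clean pixels. Under independent noise and exact detection, for a fixed accuracy and large images, our contributions are as follows.

- For every planar image, an objective gap of $\exp(-Cq^{-2/3})$ per pixel forces closeness to all TV minimizers, when $\lambda=0$ and $q$ is small. The proof uses neither symmetry nor translation invariance of the fields.
- For $\lambda=0$, small $q$ and $0\le\alpha\le q^8$, four CGMs of [3], with a small regularization, need at most $\exp(C\min\{q^{-2/3},\log(1/\alpha)\})$ iterations. No local method improves on this, apart from the constant $C$.
- In dimension at least three, for $\alpha=\lambda=0$ and small $q$, no local method has a size-independent bound.
- In the plane, with $\alpha=0$ and $\lambda=1/\beta$ for a large integer $\beta$, the cost stays below $\exp(C\beta^{4/3})$ as $q\to0$. So in the TV limit, dropping the data term turns a bounded worst-case cost into an exponentially growing one.

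Section 2 gives the model and the algorithm. Section 3 proves the upper bounds, and Section 4 proves the lower bounds and combines the two. Section 5 concludes.

## 2 Motivation and algorithm

Let $n\ge2$, $\Lambda=\{1,\dots,M\}^n$ and $N=M^n$. The original image $x:\Lambda\to[0,1]$ is arbitrary. Two assumptions are in force throughout.

- **A1** Independently for each pixel $v$, with probability $q$ the pixel is clean and $y(v)=x(v)$. Otherwise $v\in\mathcal N$, and $y(v)$ is $0$ or $1$ with equal probability. The data consist of $y$ and $\mathcal N$.
- **A2** Either $\lambda=0$ and $q>0$, or $1/\lambda$ is a positive integer and $0\le q\le\lambda^2$.

Put $\nu=q+\lambda^2$. Let $\mathcal U$ be the set of images with values in $[0,1]$ that agree with $y$ at the clean pixels, and let $\mathcal U^*$ be the set of minimizers of $F_\alpha$ on $\mathcal U$. Distances and diameters refer to

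$$\operatorname{err}(u,u')=\frac1N\sum_{v\in\Lambda}|u(v)-u'(v)|.$$

The constant image $1/2$ is within $1/2$ of every minimizer, so only accuracies $\varepsilon<1/2$ are of interest.

Since $F_\alpha$ may be nonsmooth, the CGM is applied to

$$f(u)=\sum_{\{v,w\}}\varphi_{\alpha+\mu^2}\big(u(v)-u(w)\big)+\sum_{v\in\mathcal N}\Big(\lambda\varphi_{\mu^2}\big(u(v)-y(v)\big)+\frac\mu2u(v)^2\Big),$$

regarded as a function on $\mathbb R^{\mathcal N}$. Write $g_k=\nabla f(u_k)$ and $r_{k-1}=g_k-g_{k-1}$. The search direction of [3] is

$$d_k=-g_k+(1-\omega_k)\beta_k^{\rm new}d_{k-1}-\eta\,\omega_k\frac{g_k^Tg_{k-1}}{\|g_{k-1}\|^2}g_{k-1}, \tag{2}$$

$$\omega_k=\frac{|g_k^Td_{k-1}|}{\|g_k\|\|d_{k-1}\|},\qquad \beta_k^{\rm new}=\max\Big\{0,\min\Big\{\frac{g_k^Tr_{k-1}}{b_{k-1}},\frac{\|g_k\|^2}{d_{k-1}^Tr_{k-1}}\Big\}\Big\}.$$

The four methods tested in [3] take $b_k$ equal to $d_k^Tr_k$, $\|g_k\|^2$, $-g_k^Td_k$ or $\|g_k\|^2-\sigma g_k^Td_k$. Any of them may be used below.

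---

**Algorithm 1**

**Step 0.** Choose $K\ge1$, $0<\eta<1$ and $0<\delta<\sigma<1$. Put $\mu=1/((n+3)K)$, $u_1=y$, $d_1=-g_1$ and $k=1$.

**Step 1.** If $g_k=0$, keep $u_k$ from now on. Otherwise find $t_k>0$ with
$$f(u_k+t_kd_k)\le f(u_k)+\delta t_kg_k^Td_k,\qquad \nabla f(u_k+t_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{3}$$

**Step 2.** Put $u_{k+1}=u_k+t_kd_k$. The current output $\bar u_{k+1}$ is $u_{k+1}$ clipped to $[0,1]$.

**Step 3.** Compute $d_{k+1}$ from (2) if $g_{k+1}\neq0$, increase $k$ by one and return to Step 1.

---

Let $B(v,k)$ be the $\ell_\infty$ ball of radius $k$ about $v$. We call a method **$k$-local** if its output $u:\Lambda\to[0,1]$ satisfies $u(v)=u(w)$ whenever the data in $B(v,k)\cap\Lambda$ and $B(w,k)\cap\Lambda$ agree after translation by $w-v$.

A gradient evaluation couples only neighboring pixels, and all pixels share the same scalar coefficients. By induction, $k$ iterations of Algorithm 1 form a $k$-local method. This remains true for any other line search, conjugate parameter or smoothing schedule, even if these are computed from the whole image.

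The quantity we study is

$$k^*=\min\big\{k:\ \text{for all large }M\text{, some }k\text{-local method has }\mathbb E\operatorname{err}(u,\mathcal U^*)\le\varepsilon\text{ for every }x\big\},$$

with $k^*=\infty$ if there is no such $k$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n,\delta,\sigma$ and may change from line to line. The edge boundary of a set $V$ is $\partial V$.

## 3 The error bound and iteration complexity

We first pass to level sets and show that in the plane they are mostly determined by nearby data. This gives an error bound, from which the iteration bound follows.

### 3.1 Level sets

Extend $x$ periodically to $\mathbb Z^n$, and let the noise act independently on all of $\mathbb Z^n$. For a level $t\in[0,1)$ define the field

$$h_v=\begin{cases}2n+1,&v\text{ clean},\ x(v)>t,\\ -(2n+1),&v\text{ clean},\ x(v)\le t,\\ \lambda(2y(v)-1),&v\text{ noisy}.\end{cases}$$

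An edge is *cut* by $z\in\{0,1\}^{\mathbb Z^n}$ if $z$ differs at its ends. For finite $V$ put

$$H_V(z)=\#\{\text{cut edges meeting }V\}-\sum_{v\in V}h_v\big(z(v)-\tfrac12\big).$$

A *ground state* in $V$ minimizes $H_V$ for given values outside $V$. At clean pixels of $V$ it equals $\mathbf 1\{x(v)>t\}$, because $2n+1$ exceeds the number of neighbors.

Since $H_V$ is submodular, there are a least and a greatest ground state, and both are nondecreasing in $h$ and in the outside values [16]. For constant outside values $\tau\in\{0,1\}$, denote them by $\underline z^\tau$ and $\overline z^\tau$, and denote their energy by $\mathcal E_V^\tau$. Define

$$D(V)=\{v\in V:\underline z^1(v)=1,\ \overline z^0(v)=0\},\qquad T^\tau(V)=\{v\in V:\underline z^\tau(v)<\overline z^\tau(v)\}.$$

The set $D(V)$ consists of the pixels that follow the boundary, and $T^\tau(V)$ consists of the ties. Any two ground states in $V$, whatever their outside values, agree on $V\setminus(D(V)\cup T^0(V)\cup T^1(V))$. Monotonicity also gives

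$$D(V')\cap V\subset D(V)\qquad\text{for }V\subset V'. \tag{4}$$

For $u\in\mathcal U$ let $z_t=\mathbf 1\{u>t\}$. Let $e(t,V)$ be the excess of $H_V(z_t)$ over the ground state energy for the same outside values.

**Lemma 1** *Let $V_1,\dots,V_m\subset\Lambda$ be disjoint, pairwise nonadjacent sets whose neighbors lie in $\Lambda$. For each $u\in\mathcal U$ there is $u'\in\mathcal U$, equal to $u$ outside these sets, with*
$$F_0(u)-F_0(u')\ge\int_0^1\sum_ie(t,V_i)\,dt.$$

*Proof* Replace $z_t$ in each $V_i$ by a ground state, call the result $z_t'$, and put $u'=\int_0^1z'_t\,dt$. Then $u'\in\mathcal U$ and $F_0(z_t)-F_0(z_t')=\sum_ie(t,V_i)$. The coarea formula gives $F_0(u)=\int_0^1F_0(z_t)\,dt$, and convexity gives $F_0(u')\le\int_0^1F_0(z'_t)\,dt$. □

Both cases of A2 can be described by independent *switches* $\zeta_v\in\{0,1\}$ of common variance $\varsigma^2$.

- If $\lambda=0$, let $\zeta_v=1$ when $h_v$ takes the larger of its two values. Then $\varsigma^2=q(1-q)$. Put $\kappa=1$.
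- If $\lambda>0$, let $\zeta_v$ be the value that $y(v)$ takes if $v$ is noisy, drawn independently of $\mathcal N$. Then $\varsigma^2=1/4$. Put $\kappa=\lambda$.

In both cases $h_v$ is nondecreasing in $\zeta_v$, and changing the switch of a noisy pixel changes $h_v$. For a fixed field, energy differences lie in $\kappa\mathbb Z$. For $\nu\le1/2$ we have $\kappa\varsigma\ge c\sqrt\nu$ and $\varsigma^2\ge\nu/2$.

Let $\Delta_v$ denote the increment when $\zeta_v$ goes from $0$ to $1$. Following [10], we use the energy difference

$$\Phi_V=\mathcal E_V^0-\mathcal E_V^1,\qquad |\Phi_V|\le|\partial V|.$$

**Lemma 2** *Let $0<\varepsilon<1$ and $R=1+\varepsilon^{-1/2}$, and let $Q$ be finite with $\varsigma^2|Q|\ge1$. There is a function $\psi_Q$ of the switches in $Q$, with mean zero and $|\psi_Q|\le1$, such that for every finite $V\supset Q$,*
$$\mathbb E_Q[\psi_Q\Phi_V]\ge\frac{\kappa\varsigma}{2R\sqrt{|Q|}}\ \mathbb E_Q\sum_{v\in Q}\big(\mathbf 1\{v\in D(V)\}-\varepsilon\big).$$
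*Here $\mathbb E_Q$ averages over the switches in $Q$ only.*

*Proof* As a function of a real $h_v$, the quantity $\Phi_V$ has derivative $\underline z^1(v)-\underline z^0(v)\ge0$ almost everywhere. If $v\in D(V)$, then $v$ is noisy and this derivative is $1$ near the current value of $h_v$. Since $\Phi_V\in\kappa\mathbb Z$, it follows that $\Delta_v\Phi_V\ge\kappa\mathbf 1\{v\in D(V)\}$.

Let $Z=\sum_{v\in Q}(\zeta_v-\mathbb E\zeta_v)/(\varsigma\sqrt{|Q|})$, and let $Z'$ be $Z$ clipped to $[-R,R]$. Put $\psi_Q=(Z'-\mathbb EZ')/(2R)$. One switch moves $Z$ by at most $1$, so

$$\Delta_v\psi_Q\ge\frac{\mathbf 1\{|Z|\le R-1\}}{2R\varsigma\sqrt{|Q|}}.$$

Order $Q$, and let $\mathcal F_v$ be generated by the switches in $Q$ preceding $v$. Orthogonality of martingale differences gives

$$\mathbb E_Q[\psi_Q\Phi_V]=\varsigma^2\sum_{v\in Q}\mathbb E_Q\big[\mathbb E(\Delta_v\psi_Q\mid\mathcal F_v)\,\Delta_v\Phi_V\big].$$

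Put $\pi_v=\mathbb P(|Z|\le R-1\mid\mathcal F_v)$. Chebyshev's inequality gives $\mathbb E(1-\pi_v)\le\varepsilon$. Hence $\mathbb E_Q[\pi_v\mathbf 1\{v\in D(V)\}]\ge\mathbb E_Q\mathbf 1\{v\in D(V)\}-\varepsilon$, and the claim follows. □

### 3.2 The error bound

The next lemma is the main step. A curve that bends at many scales to collect favorable noise goes back to Leighton and Shor [17], and was used for the RFIM in [13]. Such a curve visits atypical pixels, which is the obstacle for a general image. We remove it by coupling the curve to the noise one scale at a time, starting from the finest.

**Lemma 3** *Let $n=2$, $\nu\le1/2$, $0<\varepsilon<1$, $J=\lceil\varepsilon^{-2}\nu^{-2/3}\rceil$ and $L=256^J$. For every image and every level,*
$$\frac1N\sum_{v\in\Lambda}\rho(v)\le C\varepsilon,\qquad\text{where }\rho(v)=\mathbb P\big(v\in D(B(v,2L))\big).$$

*Proof* **Step 1: a random region.** Put $\theta=J^{-1/2}$ and $\ell_j=16^{1-j}L$. For $j=1,\dots,J$, split $[0,L)$ into intervals of length $\ell_j$, said to be of generation $j$. Give each interval $I$ a uniform sign $s_I$, independently of the other signs and of the noise. Define

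$$\gamma_j(a)=\theta\sum_{I\text{ of generation}\le j}s_I\operatorname{dist}(a,\mathbb R\setminus I),\qquad A=\{(a,b)\in\mathbb Z^2:0\le a<L,\ -L\le b\le\gamma_J(a)\}.$$

We have $|\gamma_j|\le8L/15$, so $A\subset B(v,2L)$ for all $v\in A$. Almost everywhere, $\gamma_J'(a)$ is a sum of $J$ independent terms $\pm\theta$. Thus $\mathbb E|\gamma_J'(a)|\le1$ and $\mathbb E|\partial A|\le8L$.

For $I$ of generation $j$, define its *core*

$$Q_I=\big\{(a,b)\in\mathbb Z^2:\ a\text{ in the middle half of }I,\ \ 0\le b-\lfloor\gamma_{j-1}(a)\rfloor<\lfloor\theta\ell_j/8\rfloor\big\}.$$

Its position depends only on signs of earlier generations. Its size is deterministic and at least $\theta\ell_j^2/32$. Also $\varsigma^2|Q_I|\ge1$, because $|Q_I|\ge16^{J+1}\ge2/\nu$.

Points of $Q_I$ have vertical distance at most $\theta\ell_j/8$ from $\gamma_{j-1}$. Hence they lie at least $\theta\ell_j/8$ below $\gamma_j$ if $s_I=1$, and at least that far above it if $s_I=-1$. The curve $\gamma_J$ and all cores of later generations lie within vertical distance $\theta\ell_j/30$ of $\gamma_j$. For every choice of signs, therefore, the cores are disjoint, and

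$$Q_I\subset A\ \text{ if }s_I=1,\qquad Q_I\cap A=\emptyset\ \text{ if }s_I=-1. \tag{5}$$

**Step 2: interpolation.** For $\mathbf r\in[0,1]^J$, put $w_I=1+\mathbf r_js_I\psi_{Q_I}$, where $j$ is the generation of $I$. Let

$$\Psi(\mathbf r)=\mathbb E\Big[\Phi_A\prod_Iw_I\Big].$$

Given the signs, the factors $w_I$ are nonnegative and independent, with mean one. Hence $|\Psi|\le\mathbb E|\partial A|\le8L$.

Suppose that $\mathbf r_1=\dots=\mathbf r_{j-1}=0$, and put $W_I=\prod_{I'\ne I}w_{I'}$. Then

$$\frac{\partial\Psi}{\partial\mathbf r_j}=\sum_{I\text{ of generation }j}\mathbb E\big[s_I\psi_{Q_I}\Phi_AW_I\big].$$

Given the signs, $W_I$ does not depend on the switches in $Q_I$. By (5), the event $s_I=-1$ contributes zero. On the event $s_I=1$ we apply Lemma 2 and (4). The term of $I$ is then at least

$$\frac{\kappa\varsigma}{2R\sqrt{|Q_I|}}\ \mathbb E\Big[\mathbf 1\{s_I=1\}\,W_I\sum_{v\in Q_I}\big(\mathbf 1\{v\in D(B(v,2L))\}-\varepsilon\big)\Big].$$

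Now fix the noise. The inner sum involves only signs of generations before $j$. Average over the signs $s_{I'}$ with $I'\ne I$, in the order of generations $J,J-1,\dots,j$. Each factor $w_{I'}$ averages to one, and the factors of earlier generations already equal one. So $W_I$ disappears, and the position of $Q_I$ is independent of the noise. The lower bound becomes

$$\frac{\kappa\varsigma}{4R\sqrt{|Q_I|}}\ \mathbb E\sum_{v\in Q_I}(\rho(v)-\varepsilon).$$

**Step 3: summation.** Starting from $\mathbf r=0$, raise $\mathbf r_J,\mathbf r_{J-1},\dots,\mathbf r_1$ to one in this order. Step 2 gives

$$16L\ge\sum_I\frac{\kappa\varsigma}{4R\sqrt{|Q_I|}}\ \mathbb E\sum_{v\in Q_I}(\rho(v)-\varepsilon).$$

The same holds for every translate of the construction. Since $\rho$ is periodic, averaging over translates replaces $\rho(v)$ by its mean $\bar\rho$. Moreover $\sum_I\sqrt{|Q_I|}\ge cJL\sqrt\theta=cLJ^{3/4}$. Thus

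$$\bar\rho\le\varepsilon+\frac{C}{\sqrt{\varepsilon\nu}\,J^{3/4}}\le C\varepsilon. \qquad □$$

Discrete noise produces ties. They are rare when $\nu$ is small.

**Lemma 4** *Let $n=2$, $\nu\le c$ and $S=\lceil\nu^{-1/4}/\varsigma\rceil$. For every square $V$ of side at least $S$ and $\tau\in\{0,1\}$, we have $\mathbb E|T^\tau(V)|\le C\nu^{1/4}|V|$.*

*Proof* We count the ties $v$ with $\zeta_v=0$. Those with $\zeta_v=1$ are counted in the same way, with the roles of $0$ and $1$ exchanged.

Let $P$ be the number of edges cut by $\underline z^\tau$. Compare $\underline z^\tau$ with the configuration obtained by setting every noisy pixel to $\tau$. This gives $\mathbb EP\le(4q+\lambda)|V|$.

Let $P_i(v)$ count the cut edges that meet $B(v,i)$. Call $v$ *good* if $P_i(v)\le(i+1)/8$ for $0\le i\le S$. If $v$ is not good, then $P_i(v)>i/16$ for some power of two $i\le2S+2$. For each $i$ this holds for at most $CiP$ pixels. So at most $CSP$ pixels are not good.

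Let $v$ be a good tie. Let $U$ be the set where the least ground state with $z(v)=1$ exceeds $\underline z^\tau$. All pixels of $U$ are noisy. Put $U_i=U\cap B(v,i)$ and $m_i=|U_i|$.

Setting $U_i$ to zero in that ground state cannot lower its energy. This change cuts at most $m_{i+1}-m_i+P_i(v)$ edges of $\partial U_i$ and uncuts the others. Hence

$$4\sqrt{m_i}\le|\partial U_i|\le2\big(m_{i+1}-m_i+P_i(v)\big)+\lambda m_i,$$

where the first inequality is the lattice isoperimetric inequality. For small $\nu$ and $i\le S$ we have $\lambda\sqrt{m_i}\le\lambda(2S+1)\le1$. Therefore $m_{i+1}\ge m_i+\frac32\sqrt{m_i}-(i+1)/8$. As $m_0=1$, induction gives $m_i\ge(i+1)^2/16$ for $i\le S$.

Cover $V$ by at most $4|V|/S^2$ squares $Q$ of side $S$. Let $Y_Q$ be the sum of $\underline z^\tau$ over the concentric square of side $3S$. It is nondecreasing in the switches. Raising the switch of a good tie $v\in Q$ adds $U$ to the least ground state, so $\Delta_vY_Q\ge S^2/16$. On the other hand,

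$$\sum_{v\in Q}\mathbb E\Delta_vY_Q=\varsigma^{-2}\,\mathbb E\Big[Y_Q\sum_{v\in Q}(\zeta_v-\mathbb E\zeta_v)\Big]\le\frac{9S^3}{\varsigma}.$$

The expected number of ties is thus at most $C\big(S(q+\lambda)+1/(S\varsigma)\big)|V|$. In both cases of A2 this is at most $C\nu^{1/4}|V|$. □

**Theorem 1** *Let A1–A2 hold and $0<\varepsilon<1/2$. Consider either of the following cases:*

1. *$n=2$, $\nu\le c\varepsilon^4$, $K=\exp(C\varepsilon^{-2}\nu^{-2/3})$ and $0\le\alpha\le K^{-2}$;*
2. *$n\ge2$, $q>0$, $0<\alpha\le1$ and $K=C/(\alpha q^2\varepsilon^4)$.*

*Then for every $M\ge K$ and every original image,*
$$\mathbb E\operatorname{diam}\big\{u\in\mathcal U:F_\alpha(u)\le\min\nolimits_{\mathcal U}F_\alpha+N/K\big\}\le\varepsilon.$$

*Proof* It suffices to obtain the bound $C\varepsilon$ and then rescale $\varepsilon$.

Case 1. Since $0\le F_\alpha-F_0\le2\sqrt\alpha N$, every $u$ in the set has $F_0(u)\le\min_{\mathcal U}F_0+3N/K$. Take $L$ from Lemma 3 and put $L_1=\lceil L/\varepsilon\rceil$. Place a grid of squares $V$ of side $L_1$ in the interior of $\Lambda$, leaving at most a fraction $CL_1/M$ of the pixels uncovered. By (4) and Lemmas 3 and 4, at each level

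$$\mathbb E\sum_V|D(V)\cup T^0(V)\cup T^1(V)|\le C\big(\varepsilon+L/L_1+\nu^{1/4}\big)N\le C\varepsilon N. \tag{6}$$

Color the squares like a checkerboard and apply Lemma 1 to each color. A positive excess is at least $\kappa$. So the number of squares in which $z_t$ is not a ground state, integrated over $t$, is at most $6N/(\kappa K)$.

Take two images in the set. Their distance is the integral over $t$ of the fraction of pixels where their level sets differ. In a square where both level sets are ground states, they differ only on the set counted in (6). The expected diameter is therefore at most

$$C\varepsilon+\frac{CL_1}M+\frac{12L_1^2}{\kappa K}.$$

This is at most $C\varepsilon$ by the choice of $K$, since $\kappa\ge\sqrt{\nu/2}$.

Case 2. Let $u$ be in the set, let $u^*\in\mathcal U^*$, and put $w=u-u^*$. On $[-1,1]$ we have $\varphi_\alpha''\ge\alpha/3$. So the vector $\nabla w$ of edge differences satisfies $\|\nabla w\|_2^2\le6N/(\alpha K)$.

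Cut each row into segments with lengths between $S$ and $2S$, where $S=\lceil1/(q\varepsilon)\rceil$. A segment has no clean pixel with probability at most $e^{-qS}\le\varepsilon$. On every other segment $w$ has a zero, so these segments contribute at most $2S\|\nabla w\|_1$ to $\|w\|_1$. The expected diameter is at most $2\varepsilon+4S\sqrt{6n/(\alpha K)}\le C\varepsilon$. □

### 3.3 Iteration complexity

It remains to check that Algorithm 1 reaches the required gap. This is a standard angle estimate.

**Theorem 2** *In either case of Theorem 1, run Algorithm 1 with the value of $K$ given there. For every $M\ge K$, every original image and every $k\ge CK^{11}$,*
$$\mathbb E\max_{u^*\in\mathcal U^*}\operatorname{err}(\bar u_{k+1},u^*)\le\varepsilon.$$

*Proof* The function $f$ is $\mu$-strongly convex, and its gradient is $\Gamma\mu$-Lipschitz with $\Gamma=C\mu^{-2}$. Put $a_k=-g_k^Td_k$. If $a_k>0$, the first condition in (3) and strong convexity give $t_k\|d_k\|^2\le2a_k/\mu$. With the second condition, this yields

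$$(1-\sigma)a_k\le d_k^Tr_k\le\|d_k\|\|r_k\|\le2\Gamma a_k. \tag{7}$$

The number $(1-\omega_k)\beta_k^{\rm new}g_k^Td_{k-1}$ lies between $0$ and $\|g_k\|^2(1-a_{k-1}/d_{k-1}^Tr_{k-1})$. By (2), (7) and induction,

$$\frac{\|g_k\|^2}{2\Gamma}\le a_k\le\frac{2\|g_k\|^2}{1-\sigma}.$$

Consequently $b_k\ge ca_k$ for all four choices, and (2) and (7) give $\|d_k\|\le C\Gamma\|g_k\|$. From (3) we also have $t_k\ge(1-\sigma)a_k/(\Gamma\mu\|d_k\|^2)$. Hence

$$f(u_k)-f(u_{k+1})\ge\frac{c\|g_k\|^2}{\Gamma^5\mu}\ge c\,\Gamma^{-5}\big(f(u_k)-\min f\big).$$

The initial gap is at most $CN$, so $f(u_{k+1})\le\min f+\mu N$ for $k\ge CK^{11}$. Finally, $F_\alpha(\bar u_{k+1})\le f(u_{k+1})$, and $f\le F_\alpha+(n+2)\mu N$ on $\mathcal U$. Thus $\bar u_{k+1}$ belongs to the set in Theorem 1. □

## 4 Lower bounds and the noise law

The hard images are fine black-and-white textures with a bias too small to be detected locally. We show that the minimizers nevertheless follow the bias.

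### 4.1 Unbiased textures

Call a finite set $A\subset\mathbb Z^n$ *admissible* if it contains the origin and both it and its complement are connected. The next lemma approximates such sets by chains. The planar factor $\log^{3/4}$ is that of Leighton and Shor [17]; see also [18]. We include a proof in the form needed for sparse noise.

**Lemma 5** *To each admissible $A$, with $p=|\partial A|$, one can assign finite sets $\emptyset=A_0,A_1,\dots,A_{J+1}=A$ and numbers $t_j\ge1$ as follows. The sum of $e^{-t_j}$ over all distinct triples $(A_{j-1},A_j,t_j)$ that occur is at most one. For each $A$,*
$$\sum_jt_j\le Cp,\qquad\sum_j\sqrt{|A_j\triangle A_{j-1}|\,t_j}\le\begin{cases}Cp\log^{3/4}p,&n=2,\\ Cp,&n\ge3.\end{cases}$$

*Proof* Case I: $n\ge3$. Let $A^{(i)}$ be the union of the dyadic cubes of side $2^i$ of which $A$ fills at least half. We use the estimates of Fisher, Fröhlich and Spencer [19]; see also [20, Section 7.1]:

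- $|A^{(i)}\triangle A^{(i+1)}|\le C2^ip$;
- $A^{(i)}$ is empty once $2^{i(n-1)}>Cp$;
- for smaller $i$ and given $p$, at most $\exp(C(i+1)p2^{-i(n-1)})$ sets $A^{(i)}$ arise.

List these sets from coarse to fine. Give the pair $(A^{(i+1)},A^{(i)})$ the number $C'(i+1)p2^{-i(n-1)}$, which is at least $cC'\log p$ in the relevant range. For large $C'$, all three claims follow by summation.

Case II: $n=2$. The boundary of $A$ is a simple closed curve $\gamma:[0,p]\to\mathbb R^2$ in the dual lattice, parametrized by arclength. Put $m=\lceil\log_2p\rceil$ and $\ell_j=2^{-j}p$. Let $J\le m$ be the last index with $\ell_J\ge\sqrt m$.

Let $\gamma_j$ interpolate $\gamma$ linearly at the multiples of $\ell_j$. The derivatives $\gamma_j'$ form a dyadic martingale bounded by one. So the numbers $e_j=(p^{-1}\int|\gamma_j'-\gamma_{j-1}'|^2)^{1/2}$ satisfy $\sum_{j\ge1}e_j^2\le1$. Put $e_0=1$.

Round the vertices of $\gamma_j$ to the grid $(\ell_j/\sqrt m)\mathbb Z^2$ to get a closed polygon $\tilde\gamma_j$, and put $\tilde\gamma_{-1}=0$. The vectors

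$$\xi_{j,i}=\frac{\sqrt m}{\ell_j}(\tilde\gamma_j-\tilde\gamma_{j-1})(i\ell_j),\qquad0\le i<2^j,$$

lie in $\mathbb Z^2$, since midpoints of one grid belong to the next. Let $Z_j=\sum_i(1+\|\xi_{j,i}\|_1)$ and $S_j=Z_0+\dots+Z_j$. For $j\ge1$ we have $\sum_i|(\gamma_j-\gamma_{j-1})(i\ell_j)|\le pe_j$, and $|\gamma(0)|\le p$. Hence

$$Z_j\le C2^j(1+\sqrt m\,e_j). \tag{8}$$

For $j\le J$, let $A_j$ consist of the lattice points off $\tilde\gamma_j$ with odd winding number. Then $A_0=\emptyset$. Put $t_j=2S_j+C'm$ for $1\le j\le J$, and $t_{J+1}=C'p$.

For $j\le J$, the $j$th triple is determined by $p$, $j$ and the vectors $\xi$ of generations at most $j$. We have $\sum_{\xi\in\mathbb Z^2}e^{-2(1+\|\xi\|_1)}<1$, and at most $p3^p$ admissible sets have perimeter $p$. So the first claim holds for large $C'$. By (8), $\sum_jt_j\le C(2^J\sqrt m+m^2+p)\le Cp$.

Winding numbers change only at points swept by the straight-line homotopy from $\tilde\gamma_{j-1}$ to $\tilde\gamma_j$. Over the $i$th time interval, these points lie near a segment of length at most $C\ell_j$, within distance $(|\xi_{j,i}|+|\xi_{j,i+1}|)\ell_j/\sqrt m\le C\ell_j$. As $\ell_j\ge\sqrt m$, we get $|A_j\triangle A_{j-1}|\le C\ell_j^2Z_j/\sqrt m$. By (8) and the Cauchy–Schwarz inequality,

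$$\sum_{j=1}^J\sqrt{|A_j\triangle A_{j-1}|\,t_j}\le Cm^{-1/4}\sum_{j=1}^J\ell_j(S_j+m)\le Cm^{-1/4}\Big(pm+\sum_{j=0}^J\ell_jZ_j\Big)\le Cpm^{3/4}.$$

Similarly $|A\triangle A_J|\le Cp\ell_J\le Cp\sqrt m$, so the last link contributes at most $Cpm^{1/4}$. □

For a cube $V$ with outside values $\tau$, define the *margin*

$$a_v^\tau=\min_{z(v)=0}H_V(z)-\min_{z(v)=1}H_V(z),\qquad\text{computed with }h_v\text{ replaced by }0.$$

It lies in $[-2n,2n]$. By submodularity it is nondecreasing in the other fields and in the outside values. The next proof uses the idea of Ding and Zhuang [14] of flipping the configuration and the field together.

**Lemma 6** *Let the $x(v)$ be independent fair bits. For each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If $\nu\le c_\varepsilon$ and $V$ is a cube of side $L$, with $L\le\exp(c_\varepsilon\nu^{-2/3})$ when $n=2$, then $\mathbb Ea_v^1\ge2n-\varepsilon$ for all $v\in V$.*

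*Proof* Take $v$ as the origin. Let $h^A$ be $h$ with its sign reversed on $A$, and put $X_A=\mathcal E_V^1(h)-\mathcal E_V^1(h^A)$.

For fixed $A,A'$, condition on $|h|$ and on the signs outside $A\triangle A'$. Reversing all remaining signs negates $X_A-X_{A'}$, so its conditional mean is zero. Reversing the sign at one pixel $w$ changes it by at most $2|h_w|$. The bounded differences inequality [21] and $\mathbb Eh_w^2\le C\nu$ give

$$\mathbb Ee^{s(X_A-X_{A'})}\le\prod_{w\in A\triangle A'}\mathbb Ee^{s^2h_w^2/2}\le\exp\big(C_{s_0}s^2\nu|A\triangle A'|\big)\qquad(0\le s\le s_0).$$

Take $s_0$ large in terms of $\varepsilon$. Chernoff's bound then gives, for $t\ge1$,

$$\mathbb P\Big(X_A-X_{A'}>C_\varepsilon\sqrt{\nu|A\triangle A'|\,t}+\varepsilon t\Big)\le\varepsilon e^{-t}.$$

Apply this to all triples of Lemma 5, and note that $|\partial A|\le2nL^n$ for $A\subset V$. If $c_\varepsilon$ is small, then with probability at least $1-\varepsilon$,

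$$X_A\le C\varepsilon|\partial A|\qquad\text{for all admissible }A\subset V. \tag{9}$$

Let $z$ equal $1$ outside $V$, with $z(v)=0$. Let $A$ be the component of $v$ in $\{z=0\}$, with its holes filled. This set is admissible, and every edge of $\partial A$ is cut. Flipping both $z$ and $h$ on $A$ lowers the energy by exactly $|\partial A|$. On the event (9), for small $\varepsilon$,

$$H_V(z)\ge\mathcal E_V^1(h^A)+|\partial A|\ge\mathcal E_V^1(h)+2n(1-C\varepsilon).$$

If in addition $v$ is noisy, then $a_v^1\ge2n-C\varepsilon-\lambda$. Thus $\mathbb Ea_v^1\ge2n-C(\varepsilon+q+\lambda)$, and rescaling $\varepsilon$ finishes the proof. □

### 4.2 Local methods

We prove the lower bound for a class that also allows global communication. A **$(k,m)$-method** first computes an arbitrary message of $m$ bits from all the data. Each output value $u(v)\in[0,1]$ is then a function of $v$, the message and the data in $B(v,k)$.

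**Theorem 3** *Let A1–A2 hold with $q>0$, and let $0<\varepsilon<1/2$. There are $c_\varepsilon,C_\varepsilon>0$, depending only on $n$ and $\varepsilon$, with the following property. Put $L=\lceil C_\varepsilon(2k+1)^n/q\rceil$, and suppose that*
$$\nu\le c_\varepsilon,\qquad\sqrt\alpha\,L^n\le c_\varepsilon,\qquad(m+1)L^n\le c_\varepsilon N.$$
*If $n=2$, suppose also that $L\le\exp(c_\varepsilon\nu^{-2/3})$. Then for every $(k,m)$-method there is a binary original image with*
$$\mathbb E\operatorname{err}(u,\mathcal U^*)\ge\tfrac12-\varepsilon.$$

*Proof* Again it suffices to obtain $1/2-C\varepsilon$. Put $b=\varepsilon(2k+1)^{-n}$ and $L=\lceil1/(\varepsilon qb)\rceil$. Place $N_1$ disjoint cubes $V_i$ of side $L$ in the interior of $\Lambda$, covering all but a fraction $\varepsilon$ of it. Give them independent fair bits $\tau_i$. Independently for $v\in V_i$, let $x(v)=\tau_i$ with probability $1/2+b$, and $x(v)=1-\tau_i$ otherwise. Put $x=0$ elsewhere.

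**Step 1: the minimizers follow the bits.** By symmetry, consider a cube $V$ with bit $1$. For $0\le s\le b$, let $\mathbb E_s$ refer to the texture with $\mathbb P(x(v)=1)=1/2+s$. Changing a clean pixel from $0$ to $1$ lowers $\mathcal E_V^\tau$ by $a_v^\tau$. Hence

$$-\frac d{ds}\mathbb E_s\mathcal E_V^\tau=q\sum_{v\in V}\mathbb E_sa_v^\tau,$$

and the right side is nondecreasing in $s$. Using $|\Phi_V|\le|\partial V|$, we obtain

$$qb\sum_v\mathbb E_ba_v^0\ \ge\ \mathbb E_0\mathcal E_V^0-\mathbb E_b\mathcal E_V^0\ \ge\ \mathbb E_0\mathcal E_V^1-\mathbb E_b\mathcal E_V^1-2|\partial V|\ \ge\ qb\sum_v\mathbb E_0a_v^1-4nL^{n-1}.$$

By Lemma 6, $\sum_v\mathbb E_b(2n-a_v^0)\le C\varepsilon L^n$. So all but an expected fraction $C\varepsilon$ of the pixels of $V$ are noisy and have $a_v^0\ge2$.

For such a pixel $v$, every configuration with $z(v)=0$ has excess at least $2-\lambda\ge1$ in $V$, whatever its outside values. Let $u^*\in\mathcal U^*$, and apply Lemma 1 to $u^*$ and $V$. The resulting $u'$ differs from $u^*$ on at most $2nL^n$ edges, and $F_\alpha(u^*)\le F_\alpha(u')$. Therefore

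$$1-u^*(v)\le F_0(u^*)-F_0(u')\le2nL^n\sqrt\alpha\le\varepsilon.$$

It follows that

$$\mathbb E\max_{u^*\in\mathcal U^*}\sum_i\sum_{v\in V_i}|u^*(v)-\tau_i|\le C\varepsilon N. \tag{10}$$

**Step 2: the method cannot find the bits.** Consider the output for a fixed message. If $B(v,k)\subset V_i$, the data in this ball under $\tau_i=0$ and $\tau_i=1$ can be coupled to agree with probability at least $1-2b(2k+1)^n=1-2\varepsilon$. Thus $\mathbb E|u(v)-\tau_i|\ge1/2-\varepsilon$. Since $k/L\le\varepsilon$, the variables

$$Y_i=L^{-n}\sum_{v:\,B(v,k)\subset V_i}|u(v)-\tau_i|\in[0,1]$$

have means at least $1/2-C\varepsilon$. They are also independent. Hoeffding's bound for a maximum over the $2^m$ messages gives

$$\mathbb E\min_{\text{messages}}\frac1{N_1}\sum_iY_i\ge\frac12-C\varepsilon-\sqrt{m/N_1}\ge\frac12-C\varepsilon.$$

Together with (10), this gives $\mathbb E\operatorname{err}(u,\mathcal U^*)\ge1/2-C\varepsilon$ for the random image. The same bound therefore holds for at least one fixed image. □

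We can now state the noise law. Here $\asymp$ hides constants that depend only on $n$ and $\varepsilon$, and $\log(1/0)=\infty$.

**Theorem 4** *Let A1 hold and fix $0<\varepsilon<1/2$.*

1. *Let $\lambda=0$. For all sufficiently small $q>0$ and all $0\le\alpha\le q^{4n}$,*
$$\log k^*\asymp\begin{cases}\min\{q^{-2/3},\ \log(1/\alpha)\},&n=2,\\ \log(1/\alpha),&n\ge3.\end{cases}$$
*In particular, $k^*=\infty$ if $n\ge3$ and $\alpha=0$.*
2. *Let $n=2$, $\alpha=0$ and $\lambda=1/\beta$, with $\beta$ a sufficiently large integer. Then $\log k^*\le C_\varepsilon\beta^{4/3}$ for all $0\le q\le\beta^{-2}$. Moreover $\log k^*\asymp\beta^{4/3}$ for $\exp(-c_\varepsilon\beta^{4/3})\le q\le\beta^{-2}$.*

*Every finite upper bound here is attained by Algorithm 1.*

*Proof* The upper bounds follow from Theorem 2. For part 2, use case 1 of Theorem 1. For part 1, use case 1 if $n=2$ and its condition on $\alpha$ holds; then $\log(1/\alpha)\ge q^{-2/3}$. Otherwise use case 2, where $\log K\le C_\varepsilon\log(1/\alpha)$. If $n=2$, we then also have $\log(1/\alpha)\le C_\varepsilon q^{-2/3}$.

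For the lower bounds, note that on binary images the data in a ball of radius $k$ take at most $5^{(2k+1)^n}$ forms, counting positions outside $\Lambda$. The output of a $k$-local method is a table indexed by these forms. Rounded to a fixed precision, this table is a message whose length $m$ does not depend on $M$.

Apply Theorem 3 with its accuracy parameter and the rounding precision both equal to $(1/2-\varepsilon)/3$, and let $M\to\infty$. For small $\nu$, it shows that $k^*>k$ whenever $C_\varepsilon(2k+1)^n/q$ is at most $\alpha^{-1/(2n)}$ and, if $n=2$, at most $\exp(c_\varepsilon\nu^{-2/3})$. In the stated ranges, $1/q$ is at most the square root of each of these bounds. The lower bounds follow. □

## 5 Conclusions

Under independent noise and exact detection, the worst-case number of local iterations for planar anisotropic TV restoration at a fixed accuracy is $\exp(\Theta(q^{-2/3}))$ as $q\to0$. Hybrid three-term CGMs attain this order, and no choice of conjugate parameter or line search changes the exponent $2/3$. For volumes at high noise, the cost necessarily grows with the size. In the plane, keeping the data term with a small fixed weight $1/\beta$, $\beta$ an integer, keeps the cost bounded as $q\to0$.

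These results are asymptotic, and they concern the distance to the minimizers rather than to the original image. For fixed $\alpha>0$, Theorem 2 gives a bound polynomial in $1/q$, so the law does not conflict with the small iteration counts in [3]. The lower bounds do not apply to nonlocal algorithms such as [9]. We have not determined the constant in the exponent or its best dependence on the accuracy.
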